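# Ex-post Truthful Multi-parameter Bandit Mechanisms with Discrete Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Babaioff, Kleinberg and Slivkins studied pay-per-click auctions in which an advertiser owns several ads. They proved that a mechanism which is truthful for every realization of the clicks does no better, in the worst case, than picking one of these ads at random. Their advertisers have arbitrary real values. We ask what happens when values are whole numbers of cents.

Let values per click lie in $\{1/K,2/K,\dots,1\}$ and let there be $T$ rounds. Fix the number of ads, and suppose two of them have the same owner. We prove that an ex-post truthful mechanism can have regret $o(T)$ **if and only if $K=o(T)$**. As in the original model, mechanisms may randomize and skip rounds, truthfulness is in expectation over their own coins, and regret is measured under i.i.d. clicks.

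For $K\le T$ the optimal regret lies between $K^{2/3}T^{1/3}$ and $K^{1/3}T^{2/3}$, up to factors logarithmic in $T/K$. For constant $K$ we obtain regret $O(\sqrt{T\log T})$, which is nearly optimal even without incentives. For real values in $[0,1]$, suppose that a lie may gain at most $\varepsilon$ in total on each realization. Then regret $o(T)$ is attainable if and only if $\varepsilon T\to\infty$.

**Keywords.** Mechanism design, multi-armed bandits, ex-post truthfulness, discrete types.

## 1 Introduction

We show that a pay-per-click auction can learn which ad to display while remaining truthful for every realization of the clicks, even when advertisers own several ads. For a fixed number of ads, it suffices that values lie on a uniform grid whose size is small compared to the time horizon. This bound on the grid size is also necessary.

The setting is the multi-parameter multi-armed bandit (MAB) problem of Babaioff, Kleinberg and Slivkins [2013]. Advertisers report a value per click for each of their ads. The mechanism then shows at most one ad per round, and sees only whether that ad is clicked. It is *ex-post truthful* if honest bidding is optimal whatever the users do, so that advertisers need not trust any statistical model of them.

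Theorem 5.1 of that paper rules out useful mechanisms of this kind. With one advertiser and $m$ ads, none guarantees more than a $1/m$ fraction of the optimal welfare. Its authors therefore turned to a weaker notion of truthfulness.

That theorem concerns unbounded real values, whereas money comes in cents and bids are capped. This suggests a quantitative question: *how many different values per click can an ex-post truthful mechanism accommodate?*

**Discrete values.** The answer is, roughly, as many as there are rounds. The table gives our results for $K$ equally spaced positive values and a fixed number $m$ of ads, at least two of which have the same owner.

| Number of values | Ex-post truthful mechanisms | Theorem |
|---|---|---|
| $K$ constant | can have regret $O(\sqrt{T\log T})$ | 4.1 |
| $K=o(T)$ | can have regret $o(T)$ | 3.1 |
| $K=\Omega(T)$ | must have regret $\Omega(T)$ | 5.1(a) |
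| $K/T\to\infty$, one agent | guarantee at most a $1/m+o(1)$ fraction of the optimum | 5.1(b) |

The last line recovers the original impossibility with bounded values, so its cause is the precision of the values rather than their size. The same arguments show how little incentive error is needed to escape it with real values. A total gain from lying of order $1/T$ of one click still forces linear regret, while any asymptotically larger allowance permits sublinear regret (Corollary 5.3).

Our mechanisms handle any number of agents and compute payments from observed clicks alone. They use rebates, but expected payments are non-negative and a truthful agent never has negative utility.

**Techniques.** Both mechanisms begin with a warm-up in which lying is strictly costly. The difficulty is to keep the later gain from lying below this cost. If one simply estimates the click rates and commits to an ad, a lie can gain $\Omega(T)$, because later clicks need not resemble the estimates.

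Our first mechanism *paces* the ads. All ads, including the losing ones, are monitored and tied to a common clock that does not depend on the bids. Whichever ad wins receives clicks in proportion to its estimated rate, up to a small error. Our second mechanism uses the arithmetic of the grid. There a weighted auction admits prices with a strict incentive margin, so click rates need to be monitored only to constant precision.

For the lower bound we sum the incentive constraints around a long, thin loop of bids. Truthfulness confines this sum to a narrow range at all times. Under random clicks the sum moves like a random walk, and the drift needed to confine it costs welfare.

**Related work.** MAB mechanisms with one ad per agent were introduced by Babaioff, Sharma and Slivkins [2014] and Devanur and Kakade [2009]. In that case, ex-post truthfulness is compatible with regret $O(\sqrt{mT\log T})$ [Babaioff, Kleinberg and Slivkins 2015]. Hu and Simchi-Levi [2026] recently obtained $O(\sqrt{mT\log m})$, even for adversarial clicks. Both results rest on monotonicity in a single bid, which does not suffice when an agent has several ads.

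For several ads, Babaioff et al. [2013] give a mechanism that is truthful in expectation over i.i.d. clicks. It improves on random allocation but has linear regret. Kandasamy et al. [2023] study VCG under stochastic bandit feedback, with asymptotic notions of truthfulness. We know of no earlier ex-post truthful mechanism with sublinear regret for the multi-parameter problem.

We borrow several ideas. Obtaining exact truthfulness on discrete types by mixing in a mechanism that punishes lies is due to Nissim, Smorodinsky and Tennenholtz [2012]. Our warm-up is the linear, strongly truthful mechanism of Fiat et al. [2013]. The nested confidence intervals and designated samples in Section 4 come from Babaioff et al. [2015], as does the device of charging the bid and paying a rare rebate. Their general transformation does not apply here, since a grid is not closed under rescaling.

We derive prices from the absence of negative cycles [Rochet 1987], as Lavi and Swamy [2007] did for scheduling with two values. The lower bound starts from a discrete form of the fact that truthfulness makes loop integrals vanish [Archer and Kleinberg 2008].

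## 2 Preliminaries

**The model.** There are $m\ge2$ ads and $T\ge2$ rounds. The ads are partitioned among the agents. Agent $i$ owns the set $J_i$ and has a private value $v_j$ for each click on $j\in J_i$. Unless stated otherwise, values and bids lie in
$$V_K=\{1/K,2/K,\dots,1\},\qquad K\ge2 .$$
Bids $b=(b_1,\dots,b_m)$ are submitted once. In each round the mechanism shows one ad or skips. A *realization* specifies, for each round $t$ and ad $j$, a bit $\rho(t,j)$ saying whether $j$ would be clicked if shown in round $t$. Only the bit of the ad shown is observed. Payments are made at the end, and utility is the value of the clicks minus the payment.

**Game-theoretic properties.** A mechanism is *ex-post $\varepsilon$-truthful* if, for every $\rho$ and all bids of the other agents, no misreport raises an agent's expected utility by more than $\varepsilon$. The expectation is over the mechanism's coins. It is *ex-post truthful* if $\varepsilon=0$.

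We call a mechanism *well-behaved* if it has the following three properties from Babaioff et al. [2013].

- It is information-feasible: allocation and payments use only observed clicks.
- A truthful agent has non-negative utility for every $\rho$ and every outcome of the coins.
- For every $\rho$, each agent's expected payment is non-negative.

**Regret.** To measure performance, let the bits $\rho(t,j)$ be independent with unknown means $\mu_j$, the click-through rates (CTRs). *Regret* is $T\max_j v_j\mu_j$ minus the expected value of all clicks under truthful bidding. *Worst-case regret* is its supremum over $v$ and $\mu$. Even without incentives, and with all values equal to 1, every algorithm has worst-case regret $\Omega(\min\{T,\sqrt{mT}\})$ [Auer et al. 2002].

**Notation.** For weights $w\in\mathbb R_+^m$, let $\mathrm{win}(b,w)$ be the ad maximizing $b_jw_j$, with ties going to the smallest index. We use the Chernoff bound in the following form. If $X$ is a sum of independent bits, $\mathbb EX\le\Lambda$ and $0<\lambda\le1$, then
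$$\Pr\big[\,|X-\mathbb EX|>\lambda\Lambda\,\big]\le2e^{-\lambda^2\Lambda/3}.\tag{1}$$

**The warm-up.** To *probe* an ad is to show it free of charge, regardless of the bids. In a *warm-up round* we draw an ad $j$ uniformly at random, and with probability $1/2$ we probe it. Otherwise we show it with probability $b_j$, charging $b_j/2$ if it is clicked, and skip with probability $1-b_j$.

The warm-up ends at a stopping time $t_0\le T$ determined by the probes. Let $X_j$ be the number of clicks on probes of $j$, and let
$$p_j=2mX_j/t_0$$
be the resulting CTR estimate. The distribution of $(t_0,X)$ does not depend on the bids.

**Lemma 2.1.** *For every $\rho$, reporting $b$ instead of $v$ lowers agent $i$'s expected utility from the warm-up by the expectation of*
$$\tfrac12\sum_{j\in J_i}X_j\,(v_j-b_j)^2 .\tag{2}$$

*Proof.* The event $t\le t_0$ is independent of the coins of round $t$. Hence the expected number of paid clicks on $j$ is $b_j\,\mathbb EX_j$. Each yields utility $v_j-b_j/2$, and $b_j(v_j-b_j/2)=v_j^2/2-(v_j-b_j)^2/2$. ∎

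We call (2) the *penalty* of the misreport. Our mechanisms use the warm-up only through $(t_0,X)$. To prove truthfulness, it therefore suffices to condition on $(t_0,X)$ and bound the expected later gain by the penalty.

## 3 Fine grids: the pacing mechanism

Our first result is that sublinear regret is attainable whenever $K=o(T)$. Each ad has an account $Z_j$, which is filled by clicks on probes and drained at the ad's estimated rate. The draining stops for all ads whenever one account runs low. An ad whose account is full is withheld.

**The mechanism.** Let $K\le T$, and put
$$\eta=\Big(24\,m^2\,\frac KT\,\ln\frac{eT}K\Big)^{1/3},\qquad a=\frac m\eta .$$
If $\eta>1/2$, skip every round and charge nothing. Otherwise proceed as follows.

1. Run the warm-up for $t_0=\lceil\eta T\rceil$ rounds. Set
$$w_j=\min\{1,\max\{0,p_j-\eta\}\},\qquad B_j=\frac{X_j}{4K},\qquad Z_j=0,\qquad k=\mathrm{win}(b,w).$$
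2. At the start of each later round, call ad $j$ *open* if $w_j>0$ and $Z_j<B_j$. Call the round a *tick* if $Z_j\ge w_j$ for all $j$. Then:
   - With probability $\eta$, probe a uniformly random ad $j$. If it is open and clicked, add $a$ to $Z_j$.
   - With the remaining probability, show $k$ if it is open, charging $b_k$ for a click, and skip if it is not.
   - In either case, if the round is a tick, subtract $w_j$ from every $Z_j$.
3. Let $\tau$ be the number of ticks and $i$ the owner of $k$. Pay agent $i$ the rebate $(1-\eta)\,\tau\,(b_kw_k-\theta_i)$. Here $\theta_i=\max_{j\notin J_i}b_jw_j$, or $0$ if there is no other agent.

**Theorem 3.1.** *For $2\le K\le T$, the pacing mechanism has the following properties.*

*(a) [Incentives] It is ex-post truthful for values and bids in $V_K$. For values and bids in $[0,1]$, it is ex-post $T/(8K^2)$-truthful.*

*(b) [Performance] For all values in $[0,1]$ and all CTRs, its regret is $O\big((m^2K\ln(eT/K))^{1/3}\,T^{2/3}\big)$.*

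*(c) [Payments] It is well-behaved.*

*Proof.* All claims are trivial if $\eta>1/2$, so assume otherwise. If $w_j=0$, then $Z_j$ stays at $0$. If $w_j>0$, then $p_j>\eta$, so $B_j\ge\eta^2T/(8mK)\ge a$. In both cases, at all times,
$$0\le Z_j\le2B_j=X_j/(2K).\tag{3}$$
The accounts and the ticks do not depend on the bids.

**Incentives and payments.** Fix $\rho$ and condition on $(t_0,X)$. Consider a round $t$ in which $k$ is open. The expected amount added to $Z_k$ is $a\cdot(\eta/m)\,\rho(t,k)=\rho(t,k)$, and the expected number of paid clicks is $(1-\eta)\rho(t,k)$. Both are zero when $k$ is not open. The total added to the account is $\tau w_k+Z_k$, where $Z_k$ is the final balance. So the expected number of paid clicks in step 2 is
$$(1-\eta)\,\mathbb E[\tau w_k+Z_k].\tag{4}$$
The owner's expected net payment in steps 2 and 3 is thus $(1-\eta)\mathbb E[\tau\theta_i+b_kZ_k]\ge0$. No click costs more than its bid, the rebate is non-negative, and only observed clicks are used. This proves (c).

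Now fix an agent $i$. Apart from probes, her expected utility in steps 2 and 3 is $0$ if $k\notin J_i$, and otherwise it is
$$(1-\eta)\,\mathbb E\big[\tau\,(v_kw_k-\theta_i)+(v_k-b_k)Z_k\big].$$
Truthful bidding gives her $(1-\eta)\,\mathbb E[\tau]\,\max\{0,\max_{j\in J_i}v_jw_j-\theta_i\}$. So a misreport can gain only if its winner $k$ is in $J_i$. By (3) it then gains at most $xX_k/(2K)$, where $x=|v_k-b_k|$. After subtracting the penalty, the gain is at most
$$\tfrac12X_k\,x\,(1/K-x).$$
This never exceeds $T/(8K^2)$. On the grid we have $x=0$ or $x\ge1/K$, so it is at most $0$. This proves (a).

**Regret.** Apply (1) with $\Lambda=t_0/(2m)$ and $\lambda=\eta/2$. It shows that $|p_j-\mu_j|\le\eta/2$ for all $j$, except with probability at most $2m\,e^{-\eta^3T/(24m)}\le2mK/T\le\eta$. Condition on such a warm-up. Then $w_j\ge\mu_j-3\eta/2$ for all $j$.

A round fails to be a tick only if $Z_j<w_j$ for some $j$ with $w_j>0$. Fix such an ad. We have $0<w_j\le\mu_j-\eta/2$ and $\mu_j\le3p_j/2$. Let
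$$\beta=\frac{\eta}{2a\mu_j},\qquad f=e^{-\beta Z_j}.$$
Then $\beta w_j\le1$ and $\beta B_j\ge\eta^3T/(24m^2K)=\ln(eT/K)$.

When $j$ is open, its account receives $a$ with probability $\mu_j/a$. This multiplies $f$ by a factor whose mean is
$$1-\frac{\mu_j}a\,(1-e^{-\beta a})\le\exp\big(-\beta\mu_j+\mu_j\beta^2a/2\big)=e^{-\beta(\mu_j-\eta/4)} .$$
A tick multiplies $f$ by $e^{\beta w_j}$. This gives three facts about a single round.

- If $j$ is open, then $f$ does not increase in expectation.
- If $Z_j<w_j$, then $j$ is open, there is no tick, and $f\ge1/e$. The mean factor is at most $e^{-\beta\mu_j/2}\le1-\eta/(8a)$. So $f$ falls by at least $\eta/(8ea)$ in expectation.
- If $j$ is not open, then after the round $f\le e^{1-\beta B_j}\le K/T$.

Since $f$ starts at $1$ and stays positive, the expected number of rounds with $Z_j<w_j$ is at most $8ea(1+K)/\eta$. Summing over the ads,
$$\mathbb E[T-t_0-\tau]\le16e\,m^2K/\eta^2\le2\eta T .$$
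By (3) and (4), the expected welfare is at least $(1-\eta)\,\mathbb E[\tau]\max_jv_jw_j$. This is $T\max_jv_j\mu_j-O(\eta T)$, which proves (b). ∎

## 4 Coarse grids: nearly optimal regret

Our second result is that on a fixed grid, ex-post truthfulness adds only a polylogarithmic term to the usual $\sqrt{mT\log T}$ regret bound. Let $d=\max\{2,\max_i|J_i|\}$. Let $\Delta$ be the smallest positive gap $\max_lv_l\mu_l-v_j\mu_j$, or $\infty$ if there is none.

**Theorem 4.1.** *For values in $V_K$ there is a mechanism with the following properties.*

*(a) [Incentives] It is ex-post truthful.*

*(b) [Performance] For all values and CTRs, its regret is*
$$O\Big(\min\Big\{\sqrt{mT\log T},\ \frac{m\log T}{\Delta}\Big\}+m^2d^2K^{2d+2}\log^2T\Big).$$

*(c) [Payments] It is well-behaved.*

The rebates of this mechanism are rare but large: with probability $1/T$ it pays up to $mT^2$. Throughout the section,
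$$\kappa=\frac1{(d+1)K^{d+1}}\le\frac1{3K^3},\qquad\delta=\frac\kappa{25},\qquad M=\lceil96\,m\,\delta^{-2}\ln T\rceil .$$

### 4.1 Prices with a margin

Two ads may have arbitrarily close scores $b_jw_j$. On a grid, one can nevertheless set prices so that an agent prefers the truthful outcome by a fixed margin.

**Lemma 4.2.** *Fix nonzero weights $w\in\mathbb R_+^m$, an agent $i$, and the other agents' bids. There are per-click prices $r_j\in[0,1]$, $j\in J_i$, with the following property. Put $u(v,j)=v_j-r_j$ for $j\in J_i$, and $u(v,j)=0$ otherwise. Let $k$ and $l$ be the winners under $w$ when agent $i$ reports $v$ and $b$, respectively. Then $u(v,k)\ge0$, and if $l\ne k$,*
$$u(v,k)\,w_k\ \ge\ u(v,l)\,w_l+\kappa\|w\|_\infty .$$

*Proof.* Scale $w$ so that $\|w\|_\infty=1$. Every winning score is then at least $1/K$. Let $\mathcal O$ be the set of ads that win for some report of agent $i$. It contains at most one ad $k_0\notin J_i$, namely the best rival ad, so $|\mathcal O|\le d+1$. For distinct $k,l\in\mathcal O$, let $D(k,l)\ge0$ be the minimum of $b_kw_k-b_lw_l$ over the reports for which $k$ wins.

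Take a simple directed cycle in $\mathcal O$. For each edge $e=(k,l)$, let $y_e=b_lw_l/(b_kw_k)\le1$, evaluated at a minimizing report. If $y_e=1$, then $k<l$ by the tie-breaking rule. This cannot hold on every edge, so $\prod_ey_e<1$.

In this product the weights cancel, and so does the fixed bid on $k_0$. What remains is a ratio of two positive integers that are at most $K^d$. Hence
$$\sum_eD(e)\ge\frac1K\sum_e(1-y_e)\ge\frac1K\Big(1-\prod_ey_e\Big)\ge K^{-d-1}=(d+1)\kappa .$$
So the edge lengths $D(k,l)-\kappa$ have no negative cycle. Let $\phi_k\in[-d\kappa,0]$ be the least length of a path, possibly empty, that starts at $k$. Then $\phi_k\le D(k,l)-\kappa+\phi_l$. For any constant $c$, the numbers $\pi_k=\phi_k+c$ therefore satisfy
$$v_kw_k-\pi_k\ \ge\ v_lw_l-\pi_l+\kappa\tag{5}$$
whenever $k$ wins under $v$ and $l\in\mathcal O\setminus\{k\}$. Here $v_{k_0}$ stands for the rival's bid.

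If $\mathcal O$ contains a rival ad $k_0$, choose $c$ so that $\pi_{k_0}=v_{k_0}w_{k_0}$. This number is at least $1/K\ge d\kappa$, so every $\pi_k$ is non-negative. Taking $l=k_0$ in (5) shows that $\pi_k\le v_kw_k$ whenever $k$ wins under $v$. If $\mathcal O$ contains no rival ad, take $c=d\kappa$. Then $0\le\pi_k\le1/K\le v_kw_k$ whenever $k$ wins under $v$. In both cases set $r_k=\pi_k/w_k$ for $k\in\mathcal O\cap J_i$, and $r_k=0$ for the agent's other ads. ∎

### 4.2 The allocation rule

Run the warm-up until some ad has $M$ probe clicks, or time runs out. In the first case let $p^*=\max_jp_j=2mM/t_0$. Split the remaining rounds into blocks $s=1,2,\dots$, where block $s$ ends at time $t_s=t_{s-1}+\ell_s$. Its length and its probing rate are
$$\ell_s=\Big\lceil\frac{t_{s-1}}{4m}\Big\rceil\le\frac{t_{s-1}}{2m},\qquad\gamma_s=\frac{t_0}{2t_{s-1}}\le\frac12 .$$
The last block may be cut short by the horizon.

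Each ad has an interval $[L_j,U_j]$, initially $[\max\{0,p_j-\delta p^*\},\ p_j+\delta p^*]$. For each ad $c$, define weights $w^c$ by $w^c_c=U_c$ and $w^c_j=L_j$ for $j\ne c$. Block $s$ runs as follows.

1. **Allocate.** In round $t$, draw an ad $c_t$ uniformly at random. With probability $\gamma_s$ probe it. Otherwise show $\mathrm{win}(b,w^{c_t})$.
2. **Monitor.** After $n$ rounds of the block, let $\hat N_j$ be $m/\gamma_s$ times the number of probe clicks on $j$ in these rounds. If $|\hat N_j-p_jn|>2\delta p^*\ell_s$ for some $j$, then *halt*: skip all remaining rounds.
3. **Update.** At the end of the block, let
$$\lambda_s=4\sqrt{\frac{m\ln T}{t_s-t_0}},\qquad\hat\mu_j=\frac m{t_s-t_0}\sum_{t_0<t\le t_s}\mathbf 1\{c_t=j\}\,\rho(t,j).$$
If $\lambda_s\le1$, replace $L_j$ and $U_j$ by the points of $[L_j,U_j]$ nearest to $\hat\mu_j-\lambda_s$ and $\hat\mu_j+\lambda_s$, respectively.

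The intervals only shrink. Neither the intervals nor the halting time depend on the bids.

**Feasibility.** Step 3 refers to bits that may be unobserved, but the winners can be computed without them. Call $c$ *active* if $\mathrm{win}(b,w^c)=c$, and call $\mathrm{win}(b,L)$ the *leader*. The leader is active. Any other ad $c$ is active exactly when $b_cU_c$ beats the leader's score under $L$, with the usual tie-breaking. If $c$ is inactive, then $\mathrm{win}(b,w^c)$ is the leader. Thus all winners are active.

Since the intervals shrink, an inactive ad stays inactive. An ad that is active in block $s$ has therefore been shown whenever it was drawn after the warm-up, and its next interval is known. The next leader is one of these ads, so their intervals determine all winners in block $s+1$.

**Winners have large estimates.** We always have $|w^c_j-p_j|\le\delta p^*$, so $\|w^c\|_\infty\ge(1-\delta)p^*$. An ad $k$ that wins under $w^c$, for any bids, has $w^c_k\ge(1-\delta)p^*/K$. Hence
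$$\min\{p_k,L_k\}\ge(1-\delta)p^*/K-2\delta p^*\ge p^*/(2K).\tag{6}$$

The next lemma implies that a lie which changes a winner in some block has changed a winner in every earlier block.

**Lemma 4.3.** *Fix $\rho$ and the coins. If $b,b'\in V_K^m$ have the same active set $\mathcal A$ in block $s$, then $\mathrm{win}(b,w^c)=\mathrm{win}(b',w^c)$ for every $c$, in block $s$ and in all later blocks.*

*Proof.* By (6), $L_j/U_j\ge1-4\delta K$ for $j\in\mathcal A$. For distinct $j,k\in\mathcal A$ we have $b_jU_j\ge b_kL_k$ and $b'_kU_k\ge b'_jL_j$. Therefore
$$\frac{b_jb'_k}{b_kb'_j}\ge\frac{L_jL_k}{U_jU_k}\ge1-8\delta K>1-K^{-2}.$$
The left side is a ratio of positive integers that are at most $K^2$, so it is at least $1$. By symmetry it equals $1$. Thus $b$ and $b'$ are proportional on $\mathcal A$. From block $s$ on, all winners under either bid vector lie in $\mathcal A$, so they coincide. ∎

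### 4.3 Proof of Theorem 4.1

We first analyze an *ideal* mechanism. When it shows $k=\mathrm{win}(b,w^c)$ in a non-probe round, it charges the owner the per-click price given by Lemma 4.2 for $w^c$. These prices may depend on unobserved bits, which we repair afterwards.

**The ideal mechanism is truthful.** Fix $\rho$, an agent, and the other bids. Let $v$ and $b$ be the bid vectors when she tells the truth and when she lies. Condition on $(t_0,X)$. We may assume $t_0<T$, so that $m\le M\le T$.

Suppose that every misreported ad has $p_j<p^*/(2K)$. By (6), none of them ever wins under either report. The winners are then the same, and the lie gains nothing. In the remaining case, the penalty (2) is at least
$$\frac{p^*t_0}{8mK^3}=\frac{p^*t_0}{12mK^3}+\frac M{12K^3}\ \ge\ \frac{\kappa p^*t_0}{4m}+1 .\tag{7}$$

Let $n_s\le\ell_s$ be the number of rounds of block $s$ played before the mechanism halts or time runs out. Let $N_{s,j}$ be the sum of $\rho(t,j)$ over these rounds. Whether a round is played, and with which intervals, is determined by earlier coins. So the expected gain after the warm-up is $\mathbb EG$, where
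$$G=\sum_s\frac{1-\gamma_s}m\sum_{c=1}^m\big[u(v,l)N_{s,l}-u(v,k)N_{s,k}\big].\tag{8}$$
In each term, $k=\mathrm{win}(v,w^c)$, $l=\mathrm{win}(b,w^c)$, and $u$ refers to the prices for $w^c$ in block $s$. Always $G\le T$.

Imagine that coins are tossed in all rounds, played or not. For a prefix of block $s$, let $N_j$ be the sum of $\rho(t,j)$ over that prefix. Call the coins *good* if, for all blocks, prefixes and ads,
$$|\hat N_j-N_j|\le\tfrac\delta2\max\{N_j,\ 2p^*\ell_s\}.$$
We have
$$\frac{\gamma_s}m\cdot2p^*\ell_s=\frac{2M\ell_s}{t_{s-1}}\ge\frac M{2m}.\tag{9}$$
By (1), each of these at most $mT$ inequalities fails with probability at most $2e^{-\delta^2M/(24m)}\le2T^{-4}$. So the coins are good with probability at least $1-1/T$.

One round changes $\hat N_j-p_jn$ by at most $\max\{m/\gamma_s,p^*\}$. This is at most $\delta p^*\ell_s$, by (9) and because $\ell_s\ge M/(4m)\ge1/\delta$. Hence $|\hat N_j-p_jn_s|\le3\delta p^*\ell_s$ after the last round played in block $s$, even if that round causes a halt. For good coins this forces $N_{s,j}\le2p^*\ell_s$, and so $|N_{s,j}-p_jn_s|\le4\delta p^*\ell_s$. It follows that
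$$|N_{s,j}-w^c_jn_s|\le5\delta p^*\ell_s\qquad\text{for all }c,j.$$
A bracket in (8) is zero if $k=l$. If $k\ne l$, then by Lemma 4.2 and $|u|\le1$ it is at most
$$-\kappa(1-\delta)p^*n_s+10\delta p^*\ell_s .$$
For a complete block this is at most $-\kappa p^*\ell_s/2$.

Let $S$ be the last block played in which $k\ne l$ for some $c$. If there is none, then $G=0$. Block $S$ contributes at most $10\delta p^*\ell_S\le\kappa p^*t_{S-1}/(4m)$ to $G$. Every earlier block is complete. By Lemma 4.3 it also has some $c$ with $k\ne l$, so it contributes at most $-\kappa p^*\ell_s/(4m)$.

The lengths of these earlier blocks sum to $t_{S-1}-t_0$. So $G\le\kappa p^*t_0/(4m)$ for good coins, and $\mathbb EG\le\kappa p^*t_0/(4m)+1$. By (7), the lie does not pay.

**Computing the payments.** With probability $1-1/T$, the actual mechanism runs the same allocation rule, but after the warm-up it charges $b_k$ per paid click instead of $r_k$. Call $b_k-r_k$ the *overcharge*. It is non-negative by Lemma 4.2.

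With probability $1/T$ it performs an *audit* instead. It tosses the same coins, but in every round, including the warm-up, it shows the drawn ad for free. It thereby learns $(t_0,X)$, all intervals and the halting time, and hence all ideal winners and prices. It then pays agent $i$ the rebate
$$(T-1)\sum_t(1-\gamma_s)\sum_{c=1}^m\mathbf 1\{c_t=\mathrm{win}(b,w^c)\in J_i\}\,(b_{c_t}-r_{c_t})\,\rho(t,c_t).$$
Here $t$ ranges over the rounds that the ideal mechanism would play after the warm-up, $s$ is the block of $t$, and $r$ is the price list for $w^c$.

Given the past, $c_t$ is uniform. So the double sum has the same expectation as agent $i$'s total overcharge in a regular run, and rebates cancel overcharges in expectation. Her expected payment is $1-1/T$ times the ideal one, which is non-negative. Her expected utility is $1-1/T$ times the ideal one, plus a term independent of her bids. No click costs more than its bid, and rebates are non-negative. This proves (a) and (c).

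**Regret.** Assume $M\le T$, since otherwise the bound is trivial. The audit costs at most $1$. Any round costs at most $\mu^*=\max_j\mu_j$. For an ad $j$ with $\mu_j=\mu^*$, Wald's identity gives $\mu^*\,\mathbb Et_0=2m\,\mathbb EX_j\le2mM$.

Block 1 has at most $t_0$ rounds. For $t$ in block $s$ we have $\gamma_s\le t_0/t$, so the expected number of probes after the warm-up is at most $\mathbb E[t_0]\ln T$. The warm-up, block 1 and all probes therefore cost $O(mM\log T)=O(m^2d^2K^{2d+2}\log^2T)$.

The following three statements hold together with probability $1-O(1/T)$.

- *If the warm-up is completed, then $|p_j-\mu_j|\le\delta p^*$ for all $j$.* By (1), at each warm-up time $t$ the number of probe clicks on $j$ is within $\frac\delta2\max\{t\mu_j/(2m),2M\}$ of $t\mu_j/(2m)$. Since $X_j\le M$, the maximum equals $2M$ at time $t_0$.
- *The mechanism never halts.* Given the first statement, $\mu_j\le2p^*$. By (1) and (9), $|\hat N_j-\mu_jn|\le\delta p^*\ell_s$ on every prefix, so every test is passed.
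- *At every update, $|\hat\mu_j-\mu_j|\le\lambda_s$.* This is (1) with $\Lambda=(t_s-t_0)/m$.

When they hold, each interval always contains $\mu_j$. After an update at the end of block $s$, it has width at most $2\lambda_s$. So every winner in block $s+1$ has gap at most $4\lambda_s$, which is also trivially true if $\lambda_s>1$.

Since $\ell_{s+1}\le4\ell_s$, a round $t$ of block $s+1$ satisfies $t-t_0\le5(t_s-t_0)$. The winner's gap in round $t$ is thus $O\big(\sqrt{m\ln T/(t-t_0)}\big)$, and it is zero once this bound falls below $\Delta$. Summing over $t$ proves (b). ∎

## 5 Impossibility results for fine grids

We now show that the condition $K=o(T)$ cannot be relaxed. In this section payments are unrestricted, and may even depend on unobserved clicks.

**Theorem 5.1.** *Consider any ex-post truthful mechanism for values in $V_K$.*

*(a) Suppose that some agent owns at least two ads. The worst-case regret is $\Omega(T)$ if $K\ge T$. If $K\le T$, it is*
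$$\Omega\Big(\frac{K^{2/3}\,T^{1/3}}{\ln^{2/3}(eT/K)}\Big).$$

*(b) Suppose that one agent owns all $m$ ads. For some values and CTRs, the expected welfare is at most a $1/m+11mT/K$ fraction of the optimum.*

Part (a) rests on the following lemma, proved in Section 5.1.

**Lemma 5.2.** *There is an absolute constant $c>0$ with the following property. Suppose that some agent owns at least two ads. Let a mechanism be ex-post $\varepsilon$-truthful on $V_K$ and have worst-case regret at most $\eta T$, where $\max\{1/T,1/K^2\}\le\eta\le c$. Then*
$$cT\le A^2+A\,T\eta\ln(1/\eta),\qquad\text{where }A=\frac{T\sqrt\eta}K+\varepsilon K+1 .$$

**Corollary 5.3.** *Fix the ads and their owners, with some agent owning at least two ads, and let $T\to\infty$.*

*(a) Ex-post truthful mechanisms on $V_{K(T)}$ with worst-case regret $o(T)$ exist if and only if $K(T)=o(T)$.*

*(b) Ex-post $\varepsilon(T)$-truthful mechanisms for values in $[0,1]$ with worst-case regret $o(T)$ exist if and only if $T\varepsilon(T)\to\infty$.*

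*Proof.* Part (a) combines Theorems 3.1 and 5.1(a). For (b), if $T\varepsilon\to\infty$, apply Theorem 3.1 with $K=\max\{2,\lceil\sqrt{T/\varepsilon}\rceil\}=o(T)$. If $T\varepsilon$ is bounded along a subsequence, restrict the mechanisms to $V_T$. Then $A=O(1)$, and Lemma 5.2 rules out $\eta\to0$. ∎

The thresholds are thus determined, but the rates below them are not.

**Open Problem.** *Find the optimal regret when $K=T^\alpha$ with $0<\alpha<1$.* For fixed $m$, Theorem 4.1 settles this up to logarithmic factors when $\alpha\le1/(4d+4)$. For larger $\alpha$ our bounds do not match.

**Loops of bids.** Fix an agent and the other agents' bids. Let $x_{t,j}(b)$ be the probability that ad $j$ is shown in round $t$ under her report $b$. It depends on $\rho$ only through the rounds before $t$. Let $C_t(b)$ be the vector with entries $\sum_{s\le t}\rho(s,j)\,x_{s,j}(b)$, indexed by her ads. This is her vector of expected clicks under the realization obtained from $\rho$ by erasing all clicks after round $t$.

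Let $\Gamma$ be a closed loop of reports, and write $b^+$ and $b^-$ for the successor and predecessor of $b$. Define
$$P_t=\sum_{b\in\Gamma}(b^+-b)\cdot C_t(b),\qquad Q_t=\sum_{b\in\Gamma}(b^--b)\cdot C_t(b).$$
Let $\mathcal U(b)$ be the truthful utility of type $b$ under the truncated realization. Then $\varepsilon$-truthfulness gives $\mathcal U(b^\pm)\ge\mathcal U(b)+(b^\pm-b)\cdot C_t(b)-\varepsilon$. Summing around the loop shows that $P_t,Q_t\le\varepsilon|\Gamma|$. Hence
$$\sum_{b\in\Gamma}(b^++b^--2b)\cdot C_t(b)-\varepsilon|\Gamma|\ \le\ P_t\ \le\ \varepsilon|\Gamma| .\tag{10}$$
If the loop has straight sides traversed in equal steps, only its corners contribute to the sum on the left.

*Proof of Theorem 5.1(a).* Let $R$ be the worst-case regret. The standard bound $R=\Omega(\sqrt T)$ suffices when $K\le T^{1/4}$. Otherwise let $\eta=\max\{R,\sqrt T\}/T$, so that $R=\Omega(\eta T)$ and $\eta\ge T^{-1/2}\ge1/K^2$. If $\eta>c$ we are done. If not, Lemma 5.2 gives $A=\Omega(\sqrt T)$ or $A\eta\ln(1/\eta)=\Omega(1)$.

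If $A\le2$, as is always the case for $K\ge T$, either alternative gives $\eta=\Omega(1)$. If $A>2$, then $A\le2T\sqrt\eta/K$, so
$$\eta=\Omega(K^2/T)\qquad\text{or}\qquad\eta^{3/2}\ln(1/\eta)=\Omega(K/T).$$
The first case suffices because $K^2\ge K^{2/3}T^{1/3}$. The second implies $\eta=\Omega(K/T)$. Hence $\ln(1/\eta)=O(\ln(eT/K))$, and the claim follows. ∎

*Proof of Theorem 5.1(b).* Let $I=V_K\cap[1/2,1]$, so that $|I|\ge K/2$. Take a rectangular loop, with steps of length $1/K$, in which $b_j$ ranges over $I$ and one other bid ranges between two grid values. By (10), $P_t\in[-4T/K,0]$ for every realization.

Let all ads be clicked before round $t$. Compare the case in which only $j$ is clicked in round $t$ with the case in which no ad is. Subtracting the two values of $P_t$ gives
$$\Big|\sum_{b\in\Gamma}(b^+-b)_j\,x_{t,j}(b)\Big|\le4T/K .$$
After accounting for one endpoint on each side, the sums $\sum_{b_j\in I}x_{t,j}(b)$ along the two sides on which $b_j$ varies differ by at most $4T+1$. So the average of $x_{t,j}$ over $b_j\in I$ changes by at most $10T/K$ when one other bid changes. It changes by at most $10mT/K$ when all other bids do.

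Let all CTRs be $1$, and draw $b$ uniformly from $I^m$. Some ad $j$ is shown in at most a $1/m$ fraction of the rounds on average. Lower all other bids to $1/K$. For some $b_j\in I$, ad $j$ is then shown in at most a $1/m+10mT/K$ fraction of the rounds. The other ads contribute welfare at most $T/K$, while the optimum is $b_jT\ge T/2$. The ratio is at most $1/m+10mT/K+2/K$. ∎

### 5.1 Proof of the main technical lemma (Lemma 5.2)

**The instance.** Since $K\ge c^{-1/2}$, we may assume that $K$ is large. Put
$$N=\lfloor K/6\rfloor\ge K/7,\qquad q=\lceil N\sqrt\eta\,\rceil,\qquad g=q/N .$$
Then $\sqrt\eta\le g\le8\sqrt\eta\le1/2$. Let ads 1 and 2 have the same owner, and let $\mu_1=1/2$ and $\mu_2=(1+g)/2$. Give all other ads CTR $0$ and fixed bids. Expectations below are over $\rho$ drawn with these CTRs.

Write $(b_1,b_2)=\big((y+z)/K,\ y/K\big)$. Let $\Gamma$ traverse, in unit steps, the boundary of the integer rectangle
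$$N\le y\le4N,\qquad2q\le z\le3q .$$
These bids lie in $V_K$, and $|\Gamma|\le2K$. Let $W(b)=\max\{b_1\mu_1,b_2\mu_2\}$, which is at least $1/14$ on $\Gamma$. Let
$$h(b)=b_1\mu_1-b_2\mu_2=\frac{z-gy}{2K}.$$
On $\Gamma$, the function $h$ vanishes exactly at $(y,z)=(2N,2q)$ and $(3N,3q)$. Ad 1 is optimal on the side $y=N$, and ad 2 on the side $y=4N$. On these two short sides, $|h|\ge q/(2K)\ge g/14$.

The zeros of $h$ are vertices of $\Gamma$. So for each $b\in\Gamma$ some ad $k(b)$ is optimal at both $b$ and $b^+$. Let $e_t(b)=1-x_{t,k(b)}(b)$. The regret bound gives
$$\mathbb E\sum_te_t(b)\le T\min\{1,\eta/|h(b)|\}.\tag{11}$$
We also need the estimate
$$H:=\sum_{b\in\Gamma}|h(b^+)-h(b)|\,\min\{1,\eta/|h(b)|\}=O\big(\eta\ln(1/\eta)\big).\tag{12}$$
To see this, note that each short side contributes at most $\eta$. On the long sides $h$ moves in steps of $\xi=g/(2K)\le4\eta$, and $|h|$ takes each value in $\{0,\xi,2\xi,\dots\}\cap[0,1]$ at most four times. These sides contribute at most $4\xi+4\int_0^1\min\{1,\eta/x\}\,dx$.

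**Step 1: $P_t$ stays small.** At the two corners with $y=N$, the vector $b^++b^--2b$ equals $\big((1,1)\pm(1,0)\big)/K$. At the two corners with $y=4N$, it equals $\big(-(1,1)\pm(1,0)\big)/K$.

Let $S_j(t)=\sum_{s\le t}\rho(s,j)$. If the optimal ad were always shown at each corner, the sum in (10) would be $2(S_1(t)-S_2(t))/K$. The actual click vector at a corner $b$ differs from this ideal one by at most $2\sum_se_s(b)$ in $\ell_1$ norm.

By Doob's inequality, $\mathbb E\max_t|S_1(t)-S_2(t)|\le gT/2+O(\sqrt T)$. Together with (10) and (11), this yields
$$\mathbb E\max_t|P_t|\le O\Big(\frac{gT+\sqrt T+\eta T/g}K\Big)+2\varepsilon K=O(A).$$
Choose an absolute constant $c_0$ such that $\Pr[\max_t|P_t|>c_0A]\le1/4$. Let $\sigma$ be the first time at which $|P_t|>c_0A$, or $T$ if there is none.

**Step 2: $P_t$ has little drift.** We have
$$P_t-P_{t-1}=\rho(t,1)\,\alpha_{t,1}+\rho(t,2)\,\alpha_{t,2},\qquad\alpha_{t,j}=\sum_{b\in\Gamma}(b^+-b)_j\,x_{t,j}(b).$$
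The coefficients are determined before round $t$, and $|\alpha_{t,j}|\le2$. The conditional mean of the increment is $D_t=\mu_1\alpha_{t,1}+\mu_2\alpha_{t,2}$.

If $k(b)$ were shown with certainty at every $b$, then $D_t$ would equal $\sum_b(W(b^+)-W(b))=0$. Moving probability from $k(b)$ to the other of the two ads changes $D_t$ at rate $|h(b^+)-h(b)|$. Moving it to neither ad changes $D_t$ at rate at most $1/K$.

A round in which neither ad is shown loses $W(b)\ge1/14$. So at each $b$ the expected number of such rounds is at most $14\eta T$. By (11) and (12),
$$\mathbb E\sum_t|D_t|\le TH+28\eta T=O\big(T\eta\ln(1/\eta)\big).\tag{13}$$

**Step 3: $P_t$ has large variance.** If $k(b)$ were shown with certainty at every $b$, then $\alpha_{t,1}$ would equal the change in $b_1$ along the arc on which ad 1 is optimal. Call this change $\alpha^*$. The arc joins the two zeros of $h$, so $|\alpha^*|=(N+q)/K\ge1/7$.

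In general, $|\alpha_{t,1}-\alpha^*|\le\frac1K\sum_be_t(b)$. Every step of $\Gamma$ changes $h$ by at least $g/(2K)$. So (11) and (12) give
$$\mathbb E\sum_t|\alpha_{t,1}-\alpha^*|\le\frac{2TH}g=O\big(T\sqrt\eta\ln(1/\eta)\big)\le\frac T{56},$$
provided that $c$ is small enough.

Hence the expected number of rounds with $|\alpha_{t,1}|<1/14$ is at most $T/4$. The expected number with $t>\sigma$ is also at most $T/4$. The conditional variance of $P_t-P_{t-1}$ is at least $\alpha_{t,1}^2/4$, and the event $t\le\sigma$ is determined before round $t$. Therefore
$$\mathbb E\sum_{t\le\sigma}(P_t-P_{t-1})^2\ge\frac T2\cdot\frac1{4\cdot14^2}.\tag{14}$$

**Conclusion.** Since $P_0=0$,
$$\sum_{t\le\sigma}(P_t-P_{t-1})^2=P_\sigma^2-2\sum_{t\le\sigma}P_{t-1}(P_t-P_{t-1}).$$
We have $|P_{t-1}|\le c_0A$ for $t\le\sigma$, and $|P_\sigma|\le c_0A+4$. Taking expectations and using (13) and (14),
$$\frac T{1568}\le(c_0A+4)^2+2c_0A\cdot O\big(T\eta\ln(1/\eta)\big).$$
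Since $A\ge1$, the lemma follows for a sufficiently small $c$. ∎
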